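# Universal Facility Location with Arbitrary Costs and a Hard Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Universal Facility Location problem, the cost of each facility is a function of the demand it serves. Mahdian and Pál gave a constant-factor approximation for non-decreasing cost functions and asked about functions that may decrease. We treat arbitrary cost functions that can be minimized over intervals, with splittable demands in a general metric. Feasibility alone is then NP-hard, so we allow each facility to serve within a factor $1\pm\varepsilon$ of the load it pays for.

With this allowance, the facility cost need not be approximated at all. Given a budget, our deterministic algorithm finds a solution that stays within the budget and whose service cost is $O(\varepsilon^{-6}\log^2(2/\varepsilon))$ times that of the best exact solution within the budget. The running time is polynomial in the input size and $1/\varepsilon$. One consequence is a constant-factor approximation for $k$-median in which every center has its own arbitrary set of permitted cluster sizes. It opens at most $k$ centers and misses the sizes by a factor of at most $1\pm\varepsilon$.

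## 1 Introduction

A facility location problem asks us to assign demand to facilities, paying both for the facilities and for the distance that the demand travels. In the universal version, facility $i$ costs $f_i(u)$ when it serves $u$ units. For non-decreasing $f_i$, Mahdian and Pál [18] gave a $(7.88+\varepsilon)$-approximation by local search, and Bansal, Garg and Gupta [3] improved the ratio to 5. Li and Khuller [16] treated the non-metric case.

Many natural costs are not monotone. A facility may need a minimum load, or it may only work at certain sizes. Mahdian and Pál left such functions open, observing that their bound on the service cost fails for them. The case of lower bounds, introduced in [12, 14], was settled by Svitkina [20] and Ahmadian and Swamy [2] for uniform bounds, and by Li [17] in general. With both lower and upper bounds, the algorithms of [9, 11, 13] violate at least one of the bounds by a constant factor.

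A second line of work makes the facility cost a constraint, as in $k$-median and knapsack median [15]. For capacitated $k$-median, tree embeddings [8] give a logarithmic ratio [1]. If capacities may be exceeded by a factor $1+\varepsilon$, the ratio becomes a constant. Byrka, Rybicki and Uniyal [4] showed this for uniform capacities. For general capacities, Demirci and Li [6] obtained $O(\varepsilon^{-5})$ in time $n^{\mathrm{poly}(1/\varepsilon)}$, and Dai and Li [5] recently obtained $O(\varepsilon^{-6})$ in time $\mathrm{poly}(n,1/\varepsilon)$.

In this paper we show that a guarantee of this kind needs no assumption on the shape of the cost functions. If loads may be off by a factor $1\pm\varepsilon$, we can respect any budget on the facility cost and approximate the service cost within a constant. We know of no published constant-factor guarantee for arbitrary cost functions, even with this allowance and no budget. For capacitated $k$-median itself, our ratio is that of [5] up to logarithmic factors in $1/\varepsilon$.

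Our algorithm solves two linear programs. The first decides which groups of facilities should act as one facility. The second has a little more slack than it needs, and its dual prices show that this slack pays for the rounding errors. We may therefore choose greedily among the options in its support, without preserving their probabilities.

Several ingredients have earlier sources. Charging a facility for the distance within which it can find enough demand goes back to [12, 14]. Strengthening a relaxation by local solutions of isolated clusters is the approach of [4, 5, 6], although our clusters do not depend on an LP solution. We also use region growing [10], knapsack dynamic programming as in the pivot operation of [18], and a Lagrangian exchange argument in the style of [19].

Section 2 defines the problem, states the result and lists special cases. Section 3 describes the algorithm, Section 4 analyzes it, and Section 5 gives open problems.

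## 2 Definitions

### 2.1 The problem

We are given facilities $F$, clients $D$ with demands $d_j>0$, and distances $c$ on $P=F\cup D$. The distances are symmetric and obey the triangle inequality, and distinct points may be at distance zero. Let $n=|P|$. Each facility has a cost function $f_i:\mathbb R_{\ge0}\to\mathbb R_{\ge0}\cup\{\infty\}$.

An *$\varepsilon$-solution* is a pair $(v,x)$ of nonnegative vectors such that

$$\sum_{i}x_{ij}=d_j\quad(j\in D),\qquad (1-\varepsilon)v_i\le\sum_j x_{ij}\le(1+\varepsilon)v_i\quad(i\in F).$$

Its *facility cost* is $f(v)=\sum_i f_i(v_i)$, and its *service cost* is $\sum_{i,j}c_{ij}x_{ij}$. A $0$-solution is called *exact*.

**Assumption 2.1** *Given a closed interval, we can find in polynomial time a point of it at which $f_i$ is least, together with the value there. The input includes a number $u_{\min}>0$, and we compare only with exact solutions whose nonzero loads are at least $u_{\min}$.*

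If the functions are given by finite tables and are infinite elsewhere, this is no restriction.

**Theorem 2.2** *Under Assumption 2.1, there is a deterministic algorithm that takes a budget $B$ and $\varepsilon\in(0,1]$, runs in time polynomial in the input size and $1/\varepsilon$, and has the following guarantee. If some exact solution has facility cost at most $B$ and service cost $\Gamma$, the algorithm returns an $\varepsilon$-solution with facility cost at most $B$ and service cost $O(\varepsilon^{-6}\log^2(2/\varepsilon))\cdot\Gamma$.*

The error in the loads cannot be removed.

**Proposition 2.3** *Unless P = NP, no algorithm running in time polynomial in the input size and $\log(1/\varepsilon)$ finds an $\varepsilon$-solution of finite cost whenever an exact one exists. In particular, no polynomial-time algorithm finds an exact one.*

**Proof.** Take a Partition instance $a_1,\dots,a_m$ with sum $2A$. Create one client with demand $A$, and let $f_i$ be zero on $\{0,a_i\}$ and infinite elsewhere. A partition gives an exact solution. Conversely, if $\varepsilon<1/(2A)$, any $\varepsilon$-solution of finite cost has $|\sum_i v_i-A|<1$ and so gives a partition. ∎

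**Notation.** For $S\subseteq P$, let $d(S)$ be the demand in $S$ and $\delta_S$ its diameter. Let $m(p,r)$ be the demand at distance at most $r$ from $p$. We regard load vectors and the demand vector $d$ as vectors on $P$.

If $\nu\in\mathbb R^P$ sums to zero, let $\|\nu\|$ be the least cost of shipping its positive part to its negative part. For any $\nu$, let $\|\nu\|_\tau$ be the minimum of $\|\nu-e\|$ over vectors $e$ supported on $D$ that have the same sum as $\nu$ and satisfy $|e_j|\le\tau d_j$. It is infinite if there is no such $e$. Then

$$\|\nu+\nu'\|_{\tau+\tau'}\le\|\nu\|_\tau+\|\nu'\|_{\tau'}.$$

For $\tau<1$, the quantity $\|v-d\|_\tau$ is the least cost of delivering exactly the loads $v$ when each demand may be changed by a factor $1\pm\tau$.

### 2.2 Special cases

In *$k$-median with prescribed sizes*, facility $i$ has a finite set $A_i$ of permitted positive loads. Set $f_i(0)=0$, let $f_i$ be $1$ on $A_i$ and infinite elsewhere, and take $B=k$. Theorem 2.2 opens at most $k$ facilities. With unit demands, integrality of flows gives an unsplit assignment of no greater cost. In it, each open facility has between $\lfloor(1-\varepsilon)v_i\rfloor$ and $\lceil(1+\varepsilon)v_i\rceil$ clients, for some $v_i\in A_i$.

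In *knapsack median with lower and upper bounds*, $f_i$ is zero at $0$, equals an opening cost on an interval $[l_i,h_i]$, and is infinite elsewhere. The costs and both bounds may be non-uniform, and $l_i=h_i$ is allowed. We respect the budget and violate each bound by a factor of at most $1\pm\varepsilon$.

For *slowly varying costs*, the error can be moved from the loads to the budget. Suppose that $f_i(u')\le\beta f_i(u)$ whenever $|u'-u|\le\varepsilon u$. Paying for the actual loads then gives an exact solution with facility cost at most $\beta B$.

## 3 The algorithm

Fix the parameters

$$\eta=\varepsilon/80,\qquad \gamma=\eta^2/64,\qquad M=\lceil 2\gamma^{-1}\ln(1/\gamma)\rceil,\qquad \Lambda=12M+6.$$

Let $R_t=\Lambda^tR_0$, where $R_0>0$ is chosen so that $R_1$ is smaller than every positive distance.

A rounding error of size $g$ is harmless if there are $g/\eta$ units of demand nearby to share it. We will therefore charge each choice of loads for the distance to that much demand. This charge is too high in an isolated cluster that serves its own demand, so such clusters get a separate option. We begin by constructing the candidate clusters.

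**Cells.** For $S\subseteq P$, let $\partial_tS$ be the set of clients $j$ such that the closed ball of radius $R_t$ around $j$ meets both $S$ and $P\setminus S$.

**Lemma 3.1** *In polynomial time we can construct partitions $\Pi_0,\dots,\Pi_h$ of $P$, each refining the next, such that $\Pi_0$ consists of the classes of points at distance zero and $\Pi_h=\{P\}$. For every $S\in\Pi_t$ and $p\in S$,*

$$\delta_S\le R_{t+1}\qquad\text{and}\qquad d(\partial_tS)\le2\gamma\,m(p,R_{t+1}).$$

**Proof.** The inequalities are trivial for $t=0$. For $t\ge1$, write $R=R_t$ and call the parts of $\Pi_{t-1}$ *blocks*. Each block has diameter at most $R$.

Start with $Y=P$ and go through the blocks once. If the current block still lies in $Y$, pick a point $q$ in it, and let $a_k$ be the demand of $Y$ within distance $(3k-1)R$ of $q$.

- Suppose $a_{k+1}\le(1+\gamma)a_k$ for some $k\in\{1,\dots,M\}$. We *carve* a new part $C$, consisting of all blocks in $Y$ with a point within $3kR$ of $q$, and remove it from $Y$. Its *rim* is the set of clients counted in $a_{k+1}$ but not in $a_k$. The rim has demand at most $\gamma a_k\le\gamma d(C)$.
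- Otherwise we do nothing. In this case $a_1\le(1+\gamma)^{-M}a_{M+1}\le\gamma a_{M+1}$.

Blocks left in $Y$ at the end become parts by themselves. Every part has diameter at most $(6M+2)R$. Once $R$ is at least the diameter of $P$, the first carved part is all of $P$.

Let $j\in\partial_tS$. The ball of radius $R$ around $j$ lies in no single part. Suppose it meets a carved part, and let $C$ be the first one. When $C$ was carved, the ball lay in $Y$ and met both $C$ and $Y\setminus C$. The distance from $j$ to the point $q$ used for $C$ therefore lies in $((3k-1)R,(3k+2)R]$, so $j$ is in the rim of $C$. The parts $C$ that arise in this way are disjoint and lie within $(12M+6)R=R_{t+1}$ of $p$. Hence these clients have total demand at most $\gamma\,m(p,R_{t+1})$.

If the ball meets no carved part, then $S$ is a leftover block, and $j$ was counted in $a_1$ when $S$ was examined. These clients have total demand at most $\gamma a_{M+1}\le\gamma\,m(p,R_{t+1})$. ∎

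A *cell* is a set $S$ that contains a facility, has $d(S)>0$, and for some $t$ satisfies $S\in\Pi_t$ and $d(\partial_tS)\le\eta\,d(S)/4$. A *leaf* is a set $\{i\}$ with $i\in F$. The cells and leaves form a laminar family $\mathcal L$, which we view as a tree with root $P$. The children of a cell partition its facilities. Fix a point $p_S\in S$ for each $S\in\mathcal L$.

**Tables.** A *configuration* of $S$ is a vector $k$ of loads for the facilities in $S$. Write $|k|$ for its total load and $f(k)$ for its cost.

**Lemma 3.2** *For each $S\in\mathcal L$ we can compute in polynomial time a table of finite-cost configurations with the following property. For every finite-cost configuration $u$ with $|u|\in\{0\}\cup[u_{\min},d(P)]$, the table contains a configuration $k$ with $f(k)\le f(u)$ and $\big||k|-|u|\big|\le\eta|u|$.*

**Proof.** Include the zero configuration if its cost is finite. For each power of two $Q\in[u_{\min},2d(P)]$, let $g=\eta Q/(2n)$. For each facility and each integer index $0\le b\le2n/\eta$, find a minimizer of its cost on $[bg,(b+1)g]$. For each possible sum of indices, find by dynamic programming the cheapest choice of one index per facility, and include the resulting configuration if its cost is finite.

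If $Q/2<|u|\le Q$, the entry for the sum $\sum_i\lfloor u_i/g\rfloor$ costs at most $f(u)$. Its total differs from $|u|$ by at most $ng\le\eta|u|$. ∎

For a cell $S$, let $b_S$ be a cheapest table entry whose total lies in $(1\pm3\eta)d(S)$, if there is one.

**Charges.** Let $\rho_S(x)$ be the least $r\ge\delta_S$ with $m(p_S,r)\ge x/\eta$, or $\infty$ if there is none. A *state* of $S$ is a configuration together with a *charge*. There are two kinds.

- The *balanced state* is $b_S$, with charge $\sigma^0_S=2d(S)\delta_S$. For a leaf, there is no balanced state and $\sigma^0_S=0$.
- An *ordinary state* is any configuration $k$, with charge $\sigma_S(k)=\sigma_S^0+x\rho_S(x)$, where $x=|k|+2d(S)$.

**Lemma 3.3** *The charges have the following properties.*

1. *A state of $S$ with total load $V$ has charge at least $V\delta_S$.*
2. *If two states of $S$ have finite charges $\sigma,\sigma'$ and their totals differ by $g>0$, then $m(p_S,|\sigma-\sigma'|/g)\ge g/\eta$.*
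3. *If $S_1,\dots,S_r\subseteq S$ are disjoint members of $\mathcal L$, then $\sum_a\sigma^0_{S_a}\le\sigma^0_S$. If $k_a$ is the restriction of a configuration $k$ to $S_a$, then $\sum_a\sigma_{S_a}(k_a)\le2\sigma_S(k)$.*

**Proof.** The first claim follows from $|b_S|\le2d(S)$ and $\rho_S\ge\delta_S$.

For the second, at least one of the states is ordinary. Let $x$ be the larger value of $|k|+2d(S)$ among the ordinary ones. Then $x\ge g$. Since $\rho_S$ is non-decreasing, $|\sigma-\sigma'|\ge g\rho_S(x)$. Finally, $m(p_S,\rho_S(x))\ge x/\eta\ge g/\eta$.

For the third, the demands of the $S_a$ sum to at most $d(S)$, and their diameters are at most $\delta_S$. The numbers $x_a=|k_a|+2d(S_a)$ sum to at most $x=|k|+2d(S)$, and $\rho_{S_a}(x_a)\le\delta_S+\rho_S(x)\le2\rho_S(x)$. ∎

**The linear program.** Starting at the root, each $S$ takes its balanced state (variable $z_S$), takes an ordinary state $k$ from its table (variable $y_{S,k}$), or passes the decision to its children (variable $o_S$). Where $b_S$ is undefined, and in particular at leaves, we set $z_S=o_S=0$ and omit the terms containing $b_S$.

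For a parameter $G\ge0$, the program $\mathrm{LP}(G)$ gives weight zero to all states of charge greater than $G$. All variables are nonnegative, $S'$ ranges over the children of $S$, and the right side of (1) is $1$ at the root.

$$z_S+\sum_ky_{S,k}+o_S=o_{\mathrm{parent}(S)}\tag{1}$$

$$U_S=z_Sb_S+\sum_ky_{S,k}\,k+W_S,\qquad W_S=\sum_{S'}U_{S'}\tag{2}$$

$$\big||W_S|-o_Sd(S)\big|\le7\eta\,o_Sd(S)\tag{3}$$

$$\phi_S=z_Sf(b_S)+\sum_ky_{S,k}f(k)+\psi_S,\qquad\psi_S\ge\sum_{S'}\phi_{S'},\qquad\psi_S\ge o_Sf(b_S)\tag{4}$$

$$\phi_P\le B\tag{5}$$

$$\|U_P-d\|_{5\eta}+\sum_Sz_S\sigma^0_S+\sum_{S,k}y_{S,k}\sigma_S(k)\le G\tag{6}$$

Here $U_S$ and $W_S$ are mean load vectors, and (6) becomes linear once flow variables are added. Constraints (3) and (4) say that a cell which passes the decision down must be nearly balanced, and must set aside enough money to buy $b_S$ instead.

The algorithm has four steps.

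1. Find the least $G$ for which $\mathrm{LP}(G)$ is feasible, and a solution for it.
2. Use this solution to partition the facilities among members of $\mathcal L$, called *sites* (Lemma 4.3).
3. Solve a second linear program and choose one state for each site (Lemma 4.5).
4. Compute the assignment by a minimum cost flow.

## 4 The analysis

Fix an exact solution $(u^*,x^*)$ with facility cost at most $B$ and service cost $\Gamma$. We first bound $G$ in terms of $\Gamma$. We then show that the remaining steps respect the budget and produce service cost $O(G)$.

### 4.1 Bounding the value of the linear program

**Lemma 4.1** $\mathrm{LP}(G)$ *is feasible for $G=(2+256\Lambda^2/\eta^2)\Gamma$.*

**Proof.** Let $u^*(S)$ be the total load in $S$, and put $s(S)=u^*(S)+2d(S)$. Call $S$ *even* if $|u^*(S)-d(S)|\le\eta\,d(S)$, and *uneven* otherwise. Since $s(S)\le|u^*(S)-d(S)|+3d(S)$, every uneven set satisfies

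$$|u^*(S)-d(S)|\ge\eta\,s(S)/4.\tag{7}$$

*Expensive parts.* For $S\in\Pi_t$, let $\ell_t(S)$ be the flow of $x^*$ on pairs $(i,j)$ that have $c_{ij}>R_t$ and exactly one end in $S$. Any other pair with exactly one end in $S$ has its client in $\partial_tS$. Therefore

$$|u^*(S)-d(S)|\le d(\partial_tS)+\ell_t(S).\tag{8}$$

Call $(S,t)$ *expensive* if $\ell_t(S)\ge\eta\,s(S)/8$. By (7) and (8), this holds whenever $S$ is uneven and $d(\partial_tS)\le\eta\,s(S)/8$. A pair $(i,j)$ is counted for at most two parts on each level, and the radii $R_t<c_{ij}$ sum to at most $2c_{ij}$. Hence

$$\sum_{(S,t)\text{ expensive}}s(S)R_t\le\frac8\eta\sum_{t}\sum_{S\in\Pi_t}\ell_t(S)R_t\le\frac{32\,\Gamma}\eta.\tag{9}$$

*Covering an uneven member.* Let $X\in\mathcal L$ be uneven, and write $s=s(X)>0$. If $X$ is a leaf, let $t_0=0$. Otherwise let $t_0$ be a level at which $X$ qualifies as a cell, and note that $(X,t_0)$ is expensive. For $t\ge t_0$, let $X_t$ be the part of $\Pi_t$ containing $X$. Take the least $t\ge t_0$ at which one of the following holds:

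- (a) $m(p_X,R_{t+1})\ge2s/\eta$;
- (b) $X_t$ is even.

Such a $t$ exists because $P$ is even. At every level $t'\ge t_0$ where (a) fails, Lemma 3.1 gives

$$d(\partial_{t'}X_{t'})\le4\gamma s/\eta=\eta s/16.\tag{10}$$

If (a) holds at $t$, then $X$ *proposes* itself, with the ordinary state that Lemma 3.2 gives for the restriction of $u^*$. This state has $|k|+2d(X)\le2s$, so its charge is at most $3sR_{t+1}$.

Otherwise $X_t$ is even, so $s\le s(X_t)\le4d(X_t)$, and (10) shows that $X_t$ is a cell. Then $X$ proposes $X_t$ with its balanced state, which exists by Lemma 3.2. Since (a) fails, $d(X_t)\le2s/\eta$.

In both cases the charge is at most $(4/\eta)\,sR_{t+1}$. If $X$ is a leaf and $t=0$, the charge is in fact zero, because $R_1$ is smaller than every positive distance. In all other cases we attach the proposal to an expensive pair whose set contains $X$. We use $(X,t_0)$ if $t=t_0$. If $t>t_0$ we use $(X_{t-1},t-1)$, which is expensive by (10) and the minimality of $t$.

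*The solution.* Keep one proposal for each inclusion-maximal proposed set. Facilities outside these sets have load zero, and we give their leaves the zero configuration, which has charge zero. Call all of these sets *chosen*. The proposers of the kept proposals are disjoint, and $s(\cdot)$ is additive. By (9), the total charge is therefore at most

$$\frac{4\Lambda^2}\eta\cdot\frac{32\,\Gamma}\eta=\frac{128\Lambda^2\Gamma}{\eta^2}.$$

Give each chosen state weight one, and set $o_S=1$ for all cells strictly above chosen sets. These cells are even, because every uneven member of $\mathcal L$ lies inside a chosen set.

Each chosen configuration costs no more than $u^*$ does on its set. Its total is within a factor $1\pm5\eta$ of the total of $u^*$ there. This gives (3). For (4) and (5), let $\psi_S$ be the cost of $u^*$ on $S$ when $o_S=1$, and zero otherwise. When $o_S=1$, this cost is at least $f(b_S)$, by Lemma 3.2 and because $S$ is even.

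For (6), scale the flow of $x^*$ into each chosen set to match the new total. This changes each demand by a factor within $1\pm5\eta$, and the scaled flow costs at most $2\Gamma$. By Lemma 3.3(1), rearranging the load inside the chosen sets costs at most the total charge. ∎

### 4.2 Choosing the sites

Fix a solution of $\mathrm{LP}(G)$. By Lemma 3.3(3), an ordinary state can be split among smaller sets. A balanced state cannot. We therefore either keep a cell whole, or transfer the weight of its balanced state to its children.

Define scaling factors from the root down. Let $\lambda_P=1$. For a cell $S$, let

$$\omega_S=\lambda_S(z_S+o_S),\qquad\lambda_S^+=\omega_S/o_S,$$

and give each child $S'$ the factor $\lambda_{S'}=\lambda_S^+$. We take $\lambda^+_S=\lambda_S$ if $z_S=0$, and $\lambda^+_S=\infty$ if $z_S>0=o_S$.

Call $S\in\mathcal L$ *live* if $\lambda_S\le2$, and call a live cell *critical* if $\lambda_S^+>2$. We consider only live sets. The critical cells are disjoint and have $z_S>0$. By (1), $\omega_S\le\omega_{\mathrm{parent}(S)}$, so $\omega_S\le1$.

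A *cut* $\mathcal C$ is a family of disjoint live sets that covers $F$, each of which is a leaf or a cell with $z_S>0$. Its members are the *sites*. A cell is *above* the cut if it strictly contains a site. A cut defines new weights:

- each ordinary state $k$ of a set $S$ in or above the cut has weight $\lambda_Sy_{S,k}$;
- the balanced state of each cell $S$ in the cut has weight $\omega_S$.

By (1), the weights covering any facility sum to one. Restricting each ordinary state to the sites it covers gives a probability distribution on the states of each site. Call this collection of distributions $w^{\mathcal C}$.

For any such collection $w$, let $f(w)$ and $\sigma(w)$ be the expected total cost and charge. Let $L(w)$ be the vector that places the expected total load of each site $S$ at $p_S$. Finally, put

$$Z(\mathcal C)=\sum_{\text{cells }S\in\mathcal C}\omega_S\sigma^0_S.$$

**Lemma 4.2** *For every cut $\mathcal C$, each state used by $w^{\mathcal C}$ has charge at most $2G$, and*

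$$\sigma(w^{\mathcal C})\le4G+Z(\mathcal C),\qquad\|L(w^{\mathcal C})-d\|_{35\eta}\le7G+2Z(\mathcal C).$$

**Proof.** The claims about charges follow from (6), Lemma 3.3(3) and $\lambda_S\le2$.

Let $U$ be the mean load vector under the new weights. Put $\Delta_S=W_S/o_S-b_S$ if $o_S>0$, and $\Delta_S=0$ otherwise. Expanding (2) from the root down gives

$$U-U_P=\sum_{S\text{ above }\mathcal C}\lambda_Sz_S\,\Delta_S-\sum_{\text{cells }S\in\mathcal C}\lambda_So_S\,\Delta_S.\tag{11}$$

By (3), the sum of $\Delta_S$ is at most $10\eta\,d(S)$ in absolute value. Let $e_S$ spread this sum over the clients of $S$ in proportion to their demands. The vector $\Delta_S-e_S$ is supported in $S$, sums to zero, and has $\ell_1$-norm at most $(2+20\eta)d(S)$. Thus $\|\Delta_S-e_S\|\le\sigma_S^0$.

The cells containing a given client form a chain, along which the $z_S$ sum to at most one. Their coefficients in (11) therefore have absolute values summing to at most $3$. It follows that

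$$\|U-U_P\|_{30\eta}\le2\sum_Sz_S\sigma^0_S+Z(\mathcal C)\le2G+Z(\mathcal C).$$

We also have $\|U_P-d\|_{5\eta}\le G$ by (6), and $\|L(w^{\mathcal C})-U\|\le\sigma(w^{\mathcal C})$ by Lemma 3.3(1). Adding the three bounds proves the claim. ∎

**Lemma 4.3** *In polynomial time we can find a cut with $f(w^{\mathcal C})\le B$ and $Z(\mathcal C)\le5G$.*

**Proof.** *A random cut.* Descend from the root. On reaching a leaf or a critical cell, put it in the cut. On reaching any other cell $S$, put it in the cut with probability $z_S/(z_S+o_S)$, taken to be zero if $z_S=0$, and otherwise continue to its children. A live set $S$ is reached with probability $1/\lambda_S$.

The expected new weight of each ordinary state of a live set is thus $y_{S,k}$. That of a balanced state is $z_S$, except at critical cells, where it is $z_S+o_S$. The extra cost $o_Sf(b_S)$ at a critical cell is at most $\psi_S$. So (4) and (5) give $\mathbb E f(w^{\mathcal C})\le B$.

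For a live cell $S\ne P$ with parent $T$,

$$\omega_S-o_S=z_S+(\lambda_S-1)(z_S+o_S)\le z_S+(\lambda_S-1)o_T=z_S+\omega_T-o_T.$$

By induction, $\omega_S-o_S\le\sum_{T\supseteq S}z_T$. A critical cell has $\omega_S>2o_S$, and hence $z_S+o_S\le\omega_S\le2\sum_{T\supseteq S}z_T$. Since critical cells are disjoint, Lemma 3.3(3) gives

$$\mathbb E Z(\mathcal C)\le\sum_Sz_S\sigma_S^0+2\sum_Tz_T\sum_{\text{critical }S\subseteq T}\sigma^0_S\le3G.$$

*A single cut.* Minimize $\mathbb Ef(w^{\mathcal C})$ over distributions on cuts subject to $\mathbb EZ\le3G$. The optimum $\bar f$ is at most $B$. Let $\theta\ge0$ be an optimal multiplier for the constraint. Every cut in the support of an optimal distribution minimizes $f+\theta Z$. If $\theta=0$, one of these cuts has cost $\bar f$ and $Z\le3G$.

If $\theta>0$, the constraint is tight and the minimum of $f+\theta Z$ is $\bar f+3\theta G$. There are then minimizers $\mathcal C_0,\mathcal C_1$ with $Z(\mathcal C_0)\le3G\le Z(\mathcal C_1)$. Inside each maximal member $S$ of $\mathcal C_0\cup\mathcal C_1$ we may follow either cut. These choices contribute additively to $f$ and $Z$, so every such hybrid is also a minimizer.

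Changing the choice in $S$ changes $Z$ by at most $\sigma^0_S$, by Lemma 3.3(3) and $\omega\le1$. Moreover $\sigma^0_S\le G$, since $S$ is a leaf or has $z_S>0$. Some hybrid therefore has $3G\le Z\le4G$, and its cost is at most $\bar f$.

*Finding it.* In both cases there is a cut of cost at most $B$ with $Z\le4G$. Round each term $\omega_S\sigma^0_S$ down to a multiple of $G/n$. (If $G=0$, all relevant terms are already zero.) Dynamic programming over the tree finds the cheapest cut whose rounded sum is at most $4G$. This cut has cost at most $B$ and $Z\le5G$. ∎

### 4.3 Choosing the states

We now round the distributions at the sites. The following lemma handles a sequence of binary choices.

**Lemma 4.4** *For $k=1,2,\dots$ let $p_k$ be a point, $g_k>0$ and $\pi_k\in[0,1]$. Let $r_1\ge r_2\ge\dots\ge0$ satisfy $m(p_k,r_k)\ge g_k/\eta$. We can choose $\xi_k\in\{0,1\}$, one at a time, so that after every step*

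$$\sum_k(\xi_k-\pi_k)g_kr_k\ge0,$$

*and some vector $e$ with $0\le e\le\eta d$ satisfies*

$$\Big\|\sum_k(\xi_k-\pi_k)g_k\mathbf 1_{p_k}-e\Big\|\le\sum_k|\xi_k-\pi_k|g_kr_k.$$

**Proof.** Think of $e$ as a stock held by the clients, initially zero. At step $k$, consider the clients within $r_k$ of $p_k$. If they hold at least $\pi_kg_k$, set $\xi_k=0$ and remove this amount. Otherwise set $\xi_k=1$ and give them $(1-\pi_k)g_k$. There is room for it, since together they can hold at least $g_k$.

Each unit handled at step $k$ travels at most $r_k$, which gives the second claim. Each unit removed was added at an earlier step, whose radius was at least as large. This gives the first claim. ∎

**Lemma 4.5** *Let $w^\circ$ be a collection of distributions on the states of the sites, using only states of charge at most $H$. Suppose that*

$$f(w^\circ)\le B,\qquad\sigma(w^\circ)\le H,\qquad\|L(w^\circ)-d\|_\tau\le H.$$

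*In polynomial time we can find a choice $\hat w$ of one state per site with*

$$f(\hat w)\le B,\qquad\sigma(\hat w)\le6H,\qquad\|L(\hat w)-d\|_{\tau+4\eta}\le39H.$$

**Proof.** Over distributions $w$ on the states used by $w^\circ$, solve the linear program

$$\text{minimize } f(w)\quad\text{subject to}\quad\|L(w)-d-e\|+12\sigma(w)\le26H,\quad|e_j|\le(\tau+2\eta)d_j,$$

where $L(w)-d-e$ is required to sum to zero. Let $(\bar w,\bar e)$ be optimal, and put $\Sigma=\sigma(\bar w)\le13H/6$.

*Prices.* Write the norm with flow variables. Take optimal multipliers $\alpha\in\mathbb R^P$ for flow conservation and $\theta\ge0$ for the first constraint. By LP duality, $|\alpha_p-\alpha_q|\le\theta c_{pq}$ for all $p,q$, so $|\langle\alpha,\nu\rangle|\le\theta\|\nu\|$ whenever $\nu$ sums to zero. Moreover, $(\bar w,\bar e)$ minimizes

$$J(w,e)=f(w)+12\theta\sigma(w)+\langle\alpha,L(w)-d-e\rangle$$

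over all $w$ and all $e$ in the box, and the minimum is $f(\bar w)+26\theta H$.

Let $A=\sum_j|\alpha_j|d_j$, and let $e^\circ$ attain $\|L(w^\circ)-d\|_\tau$. Then $J(w^\circ,e^\circ)\le B+13\theta H$. Adding $2\eta\,\mathrm{sign}(\alpha_j)d_j$ to each $e^\circ_j$ keeps it in the box and lowers $J$ by $2\eta A$. Hence

$$f(\bar w)\le B-13\theta H-2\eta A.\tag{12}$$

The function $J$ is separable over the sites. So any choice $\hat w$ from the support of $\bar w$ has $J(\hat w,\bar e)=J(\bar w,\bar e)$, which means

$$f(\hat w)=f(\bar w)-12\theta\,(\sigma(\hat w)-\Sigma)-\langle\alpha,L(\hat w)-L(\bar w)\rangle.$$

By (12), we obtain $f(\hat w)\le B$ provided that

$$\sigma(\hat w)\ge\Sigma\qquad\text{and}\qquad\|L(\hat w)-L(\bar w)\|_{2\eta}\le13H.\tag{13}$$

It remains to achieve (13) without making $\sigma(\hat w)$ too large.

*Reduction to two states.* At each site, consider the distributions on the support of $\bar w$ that have the same expected total load as $\bar w$. Let $w^+$ and $w^-$ be extreme points of this polytope with the largest and the smallest expected charge. Then $\sigma(w^-)\le\Sigma\le\sigma(w^+)$.

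An extreme point uses either one state or two states with different totals. In the latter case, let $g$ be the absolute difference of their totals, and let $r$ be the absolute difference of their charges divided by $g$. By Lemma 3.3(2), $m(p_S,r)\ge g/\eta$, as Lemma 4.4 requires.

*First phase.* We use $w^+$. Take first the sites with one state, and then the others in non-increasing order of $r$. For the latter, let $\xi=1$ stand for the state of higher charge, breaking ties arbitrarily, and let $\pi$ be its probability. Run two copies of Lemma 4.4: one for the sites where this state has the larger total, and one for the sites where it has the smaller total.

At all times, the total charge chosen is at least the expected charge of $w^+$ on the sites processed. It therefore reaches $\Sigma$ at some point, and we stop as soon as it does. The charge chosen in this phase lies in $[\Sigma,\Sigma+H]$.

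*Second phase.* Treat all remaining sites in the same way, with two new copies of Lemma 4.4. This time use $w^-$, and let $\xi=1$ stand for the state of lower charge. The charge chosen is now at most the expected charge of $w^-$ on these sites, and so at most $\Sigma$.

*The outcome.* We have $\Sigma\le\sigma(\hat w)\le2\Sigma+H\le6H$.

The vector $L(\hat w)-L(\bar w)$ is the sum of the four vectors from Lemma 4.4, two with a plus sign and two with a minus sign. The corresponding signed sum of stocks lies between $-2\eta d$ and $2\eta d$.

At each site, $|\xi-\pi|gr$ is at most the chosen charge if the state of higher charge is chosen. Otherwise it is at most the expected charge under the distribution being rounded. Therefore

$$\|L(\hat w)-L(\bar w)\|_{2\eta}\le2(\Sigma+H)+2\Sigma\le13H.$$

This proves (13). Adding $\|L(\bar w)-d\|_{\tau+2\eta}\le26H$ gives the last claim. ∎

### 4.4 The guarantee and the running time

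**Proof of Theorem 2.2.** Take the cut of Lemma 4.3. By Lemma 4.2, $w^{\mathcal C}$ satisfies the hypotheses of Lemma 4.5 with $\tau=35\eta$ and $H=17G$. Let $v$ be the load vector formed by the states that Lemma 4.5 chooses. Then $f(v)\le B$. By Lemma 3.3(1), $\|v-L(\hat w)\|\le6H$, and so

$$\|v-d\|_{39\eta}\le45H=765\,G.$$

A minimum cost flow thus delivers exactly the loads $v$ at cost at most $765\,G$, while serving each client an amount in $(1\pm\varepsilon/2)d_j$. Rescale each client's flow so that it sums to $d_j$. Every scaling factor lies in $[1-\varepsilon,1+\varepsilon]$, so the result is an $\varepsilon$-solution with service cost at most $1530\,G$. By Lemma 4.1,

$$G=O(\Lambda^2/\eta^2)\,\Gamma=O(\varepsilon^{-6}\log^2(2/\varepsilon))\,\Gamma.$$

The number of levels is logarithmic in the ratio of the largest to the smallest positive distance, and $|\mathcal L|=O(n)$. Each table has size polynomial in $n$, $1/\varepsilon$ and $\log(d(P)/u_{\min})$.

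The algorithm need not know $\Gamma$. To find $G$, we try each of the polynomially many finite charges as the cutoff for the permitted states, and minimize the left side of (6). Then $G$ is the least value, over these trials, of the larger of the cutoff and the minimum. All other steps are dynamic programs, linear programs or greedy passes of polynomial size. ∎

## 5 Conclusion

If loads may be perturbed by a factor $1\pm\varepsilon$, the shape of the cost functions does not affect whether metric universal facility location has a constant-factor approximation, even under a hard budget on the facility cost.

Three questions remain open. First, Proposition 2.3 uses large numbers, so it does not rule out a constant ratio with exact loads when all demands are one. We have not obtained such a result, which would include capacitated $k$-median. Second, we know of no lower bound that forces the ratio to grow as $\varepsilon$ decreases. In our analysis all of this growth comes from Lemma 4.1. Third, the clients could be of several types, with each cost depending on the vector of loads. Our argument uses a single notion of nearby demand and does not cover that case.
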